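# Facets of Stochastic Fixed-Charge Flow Polytopes on Arbitrary Networks: A Circulation Criterion and a Scenario Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting planes for a stochastic mixed-integer program are often derived from one scenario or a few. A facet obtained in this way may cease to be a facet when the other scenarios are added. Mildebrath, Gonzalez, Schaefer and Hemmati determined when this happens for a single fixed-charge flow constraint. We extend their theorem to inequalities in any group of scenarios and to continuous flows with any fixed constraint matrix of rank $r$, assuming that it is feasible to open all arcs.

A facet of the projection onto a group survives if, in each remaining scenario, the circulations available in its tight designs span those of the full design. For regular scenarios, a class that covers almost all demands, this condition is also necessary once there are more than $r$ scenarios. It holds automatically once the group itself has more than $r$ scenarios. With first-stage constraints allowed, both thresholds are best possible for every $r\ge2$. For independent samples from any distribution, both conclusions hold almost surely for large samples, without regularity.

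Below the threshold we settle one case exactly. On a 2-connected, uncapacitated, undirected network, the spanning tree inequality defines a facet if and only if the demand vectors are linearly independent and their Gale dual is parallel rigid.

## 1. Introduction and Background

In a two-stage stochastic mixed-integer program (SMIP), a decision $x\in X_0$ is taken first. A scenario $k\in\mathcal K=\{1,\dots,K\}$ is then observed, and a recourse decision $y^k$ is chosen from a set $Y^k(x)$. The extensive form has the feasible region

$$X^{\rm ext}=\{(x,y^1,\dots,y^K)\mid x\in X_0,\ y^k\in Y^k(x)\text{ for all }k\in\mathcal K\}.\tag{1}$$

We write $\mathcal S^{\rm ext}=\operatorname{conv}(X^{\rm ext})$ and study inequalities that involve only a group $\mathcal J\subseteq\mathcal K$ of scenarios:

$$\alpha^Tx+\sum_{j\in\mathcal J}(\beta^j)^Ty^j\ge\tau.\tag{FI}$$

Inequalities known from the deterministic problem have $|\mathcal J|=1$. Our question is when (FI) defines a facet of $\mathcal S^{\rm ext}$, and how the answer depends on the number of scenarios.

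Mildebrath et al. (2019) answered this for $\mathcal J=\{k\}$ and the full-dimensional stochastic single-node flow polytope, whose recourse constraints are

$$\sum_{i\in\mathcal N^+}y_i^k-\sum_{i\in\mathcal N^-}y_i^k\ge d^k,\qquad 0\le y_i^k\le u_i^kx_i.\tag{2}$$

Their Theorem 1, which extends a result of Padberg et al. (1985), has two conditions. The inequality must define a facet of the projection onto $(x,y^k)$. Also, for every arc $i$ and scenario $\ell\ne k$, some tight point must have $x_i=1$ and $\sum_{j\in\mathcal N^+}u_j^\ell x_j>d^\ell$. Their experiments concern whole networks, to which the theorem does not apply, and they ask for extensions to other structured polyhedra.

The closest later work is that of Karagoz et al. (2024). They give necessary and sufficient conditions for a single-scenario facet of an SMIP to be preserved, and verify them for common structures such as simple recourse. Dey et al. (2018) measure the strength of scenario-specific cuts by the bounds they produce. In network design, Raack et al. (2011) lift facets from a cut to the whole deterministic network, and Cacchiani et al. (2016) study single-commodity design against a list of demand scenarios.

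Section 2 gives a general rank test. It is an elementary dimension count in the spirit of Balas and Oosten (1998). For one scenario it addresses the same question as Karagoz et al. (2024), and we claim no novelty for it. Our aim is to replace such a test by a condition on circulations, and to find how many scenarios this takes. We treat continuous fixed-charge flows with a fixed matrix of rank $r$, for which opening all arcs is feasible. To our knowledge, the following results are new.

1. We give a sufficient condition for a facet of a projection to be a facet of $\mathcal S^{\rm ext}$, and prove it necessary for regular scenarios when $K>r$ (Theorem 1). For inequality systems whose columns each have one sign, it is necessary for every $K$ and without regularity (Corollary 2). The one-row case is the theorem of Mildebrath et al.
2. We show that facets stop being lost. For regular scenarios, every facet of the projection onto more than $r$ scenarios is a facet of $\mathcal S^{\rm ext}$. Large independent samples have the same property without regularity (Corollary 4).
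3. We show that both thresholds are best possible for every $r\ge2$ if first-stage constraints are allowed (Proposition 6). For directed networks without such constraints and $r\ge9$, they cannot be lowered by more than three (Proposition 7).
4. We characterize when the spanning tree inequality of a 2-connected uncapacitated undirected network is a facet, for any number of scenarios (Theorem 2).

Section 2 treats general SMIPs, and Section 3 defines the fixed-charge model. Section 4 proves the main theorem and its consequences. Section 5 concerns small numbers of scenarios, and Section 6 concludes. Three proofs are deferred to the electronic companion.

## 2. The Relationship Between General Projected and Extensive Polyhedra

Assume that $\mathcal S^{\rm ext}$ is a nonempty polyhedron. We associate three sets with (1).

1. The set of feasible first-stage decisions is $X=\{x\in X_0\mid Y^k(x)\neq\emptyset\text{ for all }k\}$.
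2. The set $X^{\mathcal J}$ is the projection of $X^{\rm ext}$ onto $z=(x,(y^j)_{j\in\mathcal J})$.
3. The projected polyhedron is $\mathcal P^{\mathcal J}=\operatorname{conv}(X^{\mathcal J})$.

For a nonempty set $Q$, let $\operatorname{dir}(Q)$ be the linear span of the differences of its points, so that $\dim Q=\dim\operatorname{dir}(Q)$. A facet is a nonempty face of codimension one.

**Remark 1.** Suppose that an affine function $g$ vanishes on a facet of a polyhedron $P$, but not on all of $P$. Then the facet equals $\{p\in P\mid g(p)=0\}$. Every affine function that vanishes on the facet agrees on $P$ with a multiple of $g$.

For $Z\subseteq X$, define

$$L^\ell(Z)=\sum_{x\in Z}\operatorname{dir}(Y^\ell(x)).$$

For each $x\in X$, fix a point $\varphi(x)\in\prod_{\ell\notin\mathcal J}Y^\ell(x)$. Given a nonempty set $F\subseteq X^{\mathcal J}$, let $F^{\rm ext}$ be its preimage in $X^{\rm ext}$, and let $Z$ be its projection onto $x$. Put

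$$N(F)=\prod_{\ell\notin\mathcal J}L^\ell(Z)+\Big\{\sum_i\lambda_i\varphi(x^{(i)})\ \Big|\ z^{(i)}\in F,\ \sum_i\lambda_i=0,\ \sum_i\lambda_iz^{(i)}=0\Big\}.$$

Here the sums are finite, and $x^{(i)}$ is the first-stage part of $z^{(i)}$.

**Proposition 1.** *We have $N(F)=\{w\mid(0,w)\in\operatorname{dir}(F^{\rm ext})\}$ and $\dim F^{\rm ext}=\dim F+\dim N(F)$.*

*Proof.* Write $L=\prod_{\ell\notin\mathcal J}L^\ell(Z)$. Each point of $F^{\rm ext}$ has the form $(z,\varphi(x))+(0,w)$ with $z\in F$ and $w\in L$. Also $\{0\}\times L\subseteq\operatorname{dir}(F^{\rm ext})$, because any one $y^\ell$ with $\ell\notin\mathcal J$ can be changed while all other variables stay fixed. Hence $\operatorname{dir}(F^{\rm ext})$ consists of the vectors

$$(0,w)+\sum_i\lambda_i\big(z^{(i)},\varphi(x^{(i)})\big),\qquad w\in L,\quad z^{(i)}\in F,\quad\sum_i\lambda_i=0.$$

Setting the first block to zero gives the first claim. The second is the rank–nullity theorem for the projection of $\operatorname{dir}(F^{\rm ext})$ onto $\operatorname{dir}(F)$. $\square$

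From now on, (FI) is valid for $\mathcal P^{\mathcal J}$, and $F$ is the set of points of $X^{\mathcal J}$ at which it is tight. We assume $F\neq\emptyset$. The two faces defined by (FI) are $\operatorname{conv}(F)$ and $\operatorname{conv}(F^{\rm ext})$.

**Corollary 1.** *The codimension of the face in $\mathcal S^{\rm ext}$ exceeds the codimension of the face in $\mathcal P^{\mathcal J}$ by $\dim N(X^{\mathcal J})-\dim N(F)$. Thus (FI) is facet-defining for $\mathcal S^{\rm ext}$ if and only if it is facet-defining for $\mathcal P^{\mathcal J}$ and $N(F)=N(X^{\mathcal J})$.*

*Proof.* Apply Proposition 1 to $F$ and to $X^{\mathcal J}$. For the second claim, note that $N(F)\subseteq N(X^{\mathcal J})$, and that $F=X^{\mathcal J}$ if the codimension in $\mathcal P^{\mathcal J}$ is zero. $\square$

## 3. The Fixed-Charge Flow Polytope and its Stochastic Extension

Let $W\in\mathbb R^{V\times E}$ have rank $r\ge1$. We call the elements of $E$ *arcs* and the vectors $x\in\{0,1\}^E$ *designs*. An arc $e$ is *open* if $x_e=1$. Let $X_0\subseteq\{0,1\}^E$ be arbitrary, and set

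$$Y^k(x)=\{y\in\mathbb R^E\mid Wy=d^k,\ -v_e^kx_e\le y_e\le u_e^kx_e\text{ for all }e\in E\},\tag{3}$$

where $u^k>0$ and $v^k\ge0$. Our only standing assumption is that the full design is feasible:

$$\mathbf 1\in X.\tag{A1}$$

We speak of a *network* when $W$ is the incidence matrix of a loopless digraph, so that $(Wy)_i$ is the inflow minus the outflow at node $i$. With $v^k=0$ and $X_0=\{0,1\}^E$, this is the stochastic network design model in the experiments of Mildebrath et al. With $v^k=u^k$, the edges are undirected. The set $X_0$ may tie arcs together or keep them open. In particular, inequality constraints such as (2) are obtained from slack columns that are always open and have large capacity.

We write $d(S)=\sum_{i\in S}d_i$ and $x(E)=\sum_ex_e$. The space of *circulations* on $A\subseteq E$ is

$$\mathcal C(A)=\{w\in\ker W\mid w_e=0\text{ for all }e\notin A\}.$$

For $x\in X$, call an arc *free* in scenario $k$ if some $y\in Y^k(x)$ lies strictly between the two bounds on that arc. Let $A^k(x)$ be the set of free arcs.

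**Lemma 1.** *The flow on each arc outside $A^k(x)$ is constant over $Y^k(x)$, and $\operatorname{dir}(Y^k(x))=\mathcal C(A^k(x))$.*

*Proof.* An arc that is not free takes at most two values, and hence only one by convexity. This gives the first claim and the inclusion "$\subseteq$". Averaging feasible flows gives one flow $y$ that is strictly within its bounds on all free arcs. For $w\in\mathcal C(A^k(x))$, the flow $y+\varepsilon w$ is then feasible for small $\varepsilon$. $\square$

Let $b^k(x)\in\mathbb R^E$ record the constant flows on the arcs that are not free, with zeros on the free arcs. We use three notions.

* Scenario $k$ is *nondegenerate* if every open arc is free, for every $x\in X$.
* The scenarios are *regular* if, for every $x\in X$, the set $A^k(x)$ does not depend on $k$ and $b^k(x)=0$ for all $k$.
* Scenario $\ell$ is *dependent* if there are scalars $c_j$, $j\ne\ell$, such that for every $x\in X$,
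$$d^\ell=\sum_{j\ne\ell}c_jd^j,\qquad b^\ell(x)=\sum_{j\ne\ell}c_jb^j(x),\qquad A^j(x)\subseteq A^\ell(x)\text{ whenever }c_j\ne0.$$

Nondegenerate scenarios are regular. If the scenarios are regular and their demands are linearly dependent, then at least one scenario is dependent. The next result shows that regularity is typical, and that it can hold in the presence of transshipment nodes.

**Proposition 2.**

1. *For fixed capacities, scenario $k$ is nondegenerate unless $d^k$ lies in one of finitely many proper affine subspaces of the column space of $W$.*
2. *Consider a network with $v^k=0$ in which all scenarios have the same single source and the same sinks. Suppose that in no scenario does a nonempty sum of arc capacities equal a sum of sink demands. Then the scenarios are regular.*

The proof is in the electronic companion.

## 4. The Relationship Between the Projected and Extensive Fixed-Charge Polytopes

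We now work with model (3). The set $Z$, the projection of $F$ onto $x$, is the set of *tight designs*. By Lemma 1,

$$L^\ell(Z)=\sum_{x\in Z}\mathcal C(A^\ell(x)).$$

Put $\mathcal C^\ell=\mathcal C(A^\ell(\mathbf 1))$. Since $Y^\ell(x)\subseteq Y^\ell(\mathbf 1)$, we have $L^\ell(Z)\subseteq\mathcal C^\ell$.

**Proposition 3.** *We have $N(X^{\mathcal J})=\prod_{\ell\notin\mathcal J}\mathcal C^\ell$ and $\dim\mathcal S^{\rm ext}=\dim X+\sum_k\dim\mathcal C^k$.*

*Proof.* The inclusion "$\supseteq$" follows from (A1). The inclusion "$\subseteq$" follows from Proposition 1, since every feasible $y^\ell$ lies in $Y^\ell(\mathbf 1)$. For the dimension, take $\mathcal J=\emptyset$. $\square$

For (2), the second condition of Mildebrath et al. says that, in every other scenario, each arc is free in some tight design. Example 1 shows that this is not enough in a network.

**Example 1.** Join each of two sources to each of eight customers by a directed arc of large capacity. In scenario 1, five customers demand 2, three demand 3, and the supplies are $17/2$ and $21/2$. Let $d^2=2d^1$.

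By Proposition 7 below, both scenarios are nondegenerate, $x(E)\ge9$ defines a facet of $\mathcal P^{\{1\}}$, and every arc is open in some tight design. However, the tight designs are spanning trees, on which the flow is unique. Hence $y^2=2y^1$ on $F^{\rm ext}$, and $N(F)=\{0\}\neq\mathcal C^2$. The inequality does not define a facet of $\mathcal S^{\rm ext}$.

The correct condition concerns circulations, as our main result shows.

**Theorem 1.** *Assume (A1), let $\mathcal J\subsetneq\mathcal K$, and let (FI) be valid for $\mathcal P^{\mathcal J}$. Then (FI) is facet-defining for $\mathcal S^{\rm ext}$ provided that:*

1. *it is facet-defining for $\mathcal P^{\mathcal J}$, and*
2. *$\sum_{x\in Z}\mathcal C(A^\ell(x))=\mathcal C^\ell$ for every $\ell\in\mathcal K\setminus\mathcal J$.*

*Moreover:*

*(a) If the scenarios are regular and $d^1,\dots,d^K$ are linearly dependent, then Conditions 1 and 2 are necessary. This covers all regular instances with $K>r$.*

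*(b) If every scenario outside $\mathcal J$ is dependent, then Conditions 1 and 2 are necessary.*

*(c) If the scenarios are regular and the demands $d^j$, $j\in\mathcal J$, are linearly dependent, then Condition 1 implies Condition 2. Thus, for regular scenarios and $|\mathcal J|>r$, every facet-defining inequality for $\mathcal P^{\mathcal J}$ is facet-defining for $\mathcal S^{\rm ext}$.*

For a network with nondegenerate scenarios, Condition 2 says that the undirected cycles contained in tight designs span the cycle space $\ker W$. If the network is connected, $K>r$ means $K\ge|V|$.

The proof rests on the following lemma, in which $\mathcal J=\mathcal K$ is allowed.

**Lemma 2.** *Let (FI) be facet-defining for $\mathcal S^{\rm ext}$, and let $\ell\in\mathcal K$. Suppose that there are $c\in\mathbb R^K$ with $c_\ell\ne0$ and $w\in\mathbb R^E$ such that*

$$\sum_kc_ky^k-w\in L^\ell(Z)\quad\text{at every point of }F^{\rm ext}.\tag{4}$$

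*Then $L^\ell(Z)=\mathcal C^\ell$. In particular, this equality holds for every dependent scenario $\ell$.*

*Proof.* Suppose that $L^\ell(Z)\ne\mathcal C^\ell$. Choose $\gamma$ orthogonal to $L^\ell(Z)$ but not to $\mathcal C^\ell$, and define

$$g(y)=\gamma^T\Big(\sum_kc_ky^k-w\Big).$$

By (4), $g$ vanishes on the facet. It is not constant on $\mathcal S^{\rm ext}$, since it changes when we set $x=\mathbf 1$ and vary $y^\ell$ alone. By Remark 1, the facet is the zero set of $g$ in $\mathcal S^{\rm ext}$.

Take any $(x,y)\in F^{\rm ext}$. The point $(\mathbf 1,y)$ lies in $X^{\rm ext}$. Since $g$ does not involve $x$, this point also lies on the facet. Hence $\mathbf 1\in Z$, which gives $L^\ell(Z)=\mathcal C^\ell$, a contradiction.

Now let $\ell$ be dependent, with multipliers $c_j$, and let $(x,y)\in F^{\rm ext}$. The vector $y^\ell-\sum_{j\ne\ell}c_jy^j$ lies in $\ker W$. An arc $e\notin A^\ell(x)$ is not free in any scenario $j$ with $c_j\ne0$. The entry of the vector on $e$ is therefore $b_e^\ell(x)-\sum_{j\neq\ell}c_jb_e^j(x)=0$. So the vector lies in $\mathcal C(A^\ell(x))\subseteq L^\ell(Z)$, which is a relation of the form (4). $\square$

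*Proof of Theorem 1.*

**Sufficiency.** By Condition 2 and Proposition 3,

$$N(F)\supseteq\prod_{\ell\notin\mathcal J}L^\ell(Z)=\prod_{\ell\notin\mathcal J}\mathcal C^\ell=N(X^{\mathcal J}).$$

Together with Condition 1, Corollary 1 shows that (FI) is facet-defining for $\mathcal S^{\rm ext}$.

**Necessity.** Let (FI) be facet-defining for $\mathcal S^{\rm ext}$. Condition 1 holds by Corollary 1. In case (b), Lemma 2 gives Condition 2 directly. In case (a), some scenario $j\in\mathcal K$ is dependent, so $L^j(Z)=\mathcal C^j$ by Lemma 2. By regularity, neither side depends on $j$, and Condition 2 follows.

**Part (c).** The polytope $\mathcal P^{\mathcal J}$ is the extensive polytope of the instance with scenario set $\mathcal J$ and first-stage set $X$. This instance satisfies (A1) and has a dependent scenario $j$. If Condition 1 holds, Lemma 2 applied to this instance gives $L^j(Z)=\mathcal C^j$. Regularity extends the equality to every scenario in $\mathcal K$. $\square$

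We first recover the single-node theorem, for any number of rows and with the exact codimension. Consider the recourse constraints

$$By^k\ge d^k,\qquad 0\le y_i^k\le u_i^kx_i,\tag{5}$$

where each column of $B$ is nonnegative or nonpositive. Put $\hat y_i^\ell(x)=u_i^\ell x_i$ for the nonnegative columns and $\hat y_i^\ell(x)=0$ for the others.

Call $i$ *movable* at $(x,\ell)$ if $x_i=1$ and $(B\hat y^\ell(x))_t>d_t^\ell$ for every row $t$ with $B_{ti}\ne0$. Call a pair $(i,\ell)$ with $\ell\notin\mathcal J$ *blocked* if $i$ is not movable at $(x,\ell)$ for any $x\in Z$.

**Corollary 2.** *Consider (5), and suppose that $B\hat y^\ell(\mathbf 1)>d^\ell$ for all $\ell$. The codimension of the face of (FI) in $\mathcal S^{\rm ext}$ equals its codimension in $\mathcal P^{\mathcal J}$ plus the number of blocked pairs. Condition 2 holds exactly when no pair is blocked. Hence Conditions 1 and 2 are necessary and sufficient for every $K$.*

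*Proof.* The slack variables are affine functions of $y$, so we may omit them. For $x\in X$, the vector $\hat y^\ell(x)$ maximizes every row of $By$ subject to the bounds, so it is feasible. If $i$ is movable, its flow can be changed slightly on its own. If it is not, then $y_i^\ell=\hat y_i^\ell(x)$ throughout $Y^\ell(x)$. Hence $L^\ell(Z)$ is spanned by the unit vectors of those $i$ for which $(i,\ell)$ is not blocked, and $\mathcal C^\ell$ is the whole space.

For a blocked pair, the linear equation $y_i^\ell=\hat y_i^\ell(x)$ holds on $F^{\rm ext}$. By Proposition 1, every $w\in N(F)$ then has $w_i^\ell=0$. Thus $N(F)=\prod_{\ell\notin\mathcal J}L^\ell(Z)$, and Corollary 1 applies. $\square$

With one row of entries $\pm1$ and $\mathcal J=\{k\}$, Corollary 2 gives Theorem 1 of Mildebrath et al. With $\mathcal J=\emptyset$, it gives their Corollary 4.

**Remark 2.** Regularity cannot be dropped from part (c). Example 2 of Mildebrath et al. has $|\mathcal N^+|=4$, $\mathcal N^-=\emptyset$ and demand 3. By Corollary 2, $\sum_ix_i\ge3$ defines a facet for any number of scenarios with capacities $(1.1,1.1,1.1,0.9)$. One more scenario, with unit capacities, destroys the facet without changing $X$.

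Part (c) reduces the facet question to a bounded number of scenarios, which may be chosen freely.

**Corollary 3.** *Let the scenarios be regular, and let $\mathcal J\subseteq\mathcal J'\subseteq\mathcal K$ with $|\mathcal J'|=r+1$. Then (FI) is facet-defining for $\mathcal S^{\rm ext}$ if and only if it is facet-defining for $\mathcal P^{\mathcal J'}$.*

*Proof.* This is trivial if $\mathcal J'=\mathcal K$. Otherwise apply Corollary 1 and Theorem 1(c) to $\mathcal J'$. $\square$

If all scenarios have the same feasible designs, $\mathcal P^{\mathcal J'}$ is simply the extensive polytope of those $r+1$ scenarios. For large samples, regularity is not needed.

**Corollary 4.** *Let $\xi^k=(d^k,u^k,v^k)$, $k=1,2,\dots$, be independent draws from a distribution under which $\mathbf 1\in X_0$ is feasible almost surely. Let $\mathcal S_K$ be the extensive polytope of the first $K$ draws. Almost surely there is a $K_0$ such that, for all $K\ge K_0$:*

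1. *Conditions 1 and 2 are necessary and sufficient for every $\mathcal J\subsetneq\mathcal K$ and every valid (FI).*
2. *Every facet-defining inequality for $\mathcal S_K$ is facet-defining for $\mathcal S_{K'}$ for all $K'>K$.*

*Proof.* Define the *pattern* of a scenario as follows. For each design, it records whether the design is feasible and, if so, which open arcs are free, fixed at the upper bound, or fixed at the lower bound. There are finitely many patterns, and each corresponds to a semialgebraic set of data. Within one pattern, $A^k(x)$ is fixed and $b^k(x)$ is a linear function of $\xi^k$.

Almost surely, only patterns of positive probability occur. For such a pattern, let $U$ be the smallest linear subspace that carries the conditional distribution. Any given proper subspace of $U$ has conditional probability less than one. So, almost surely, all draws with this pattern lie in $U$, and two disjoint finite sets of them each span $U$. Choose $K_0$ so that these sets have appeared for every pattern of positive probability.

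Let $K\ge K_0$. Each draw is a linear combination of whichever of its pattern's two sets does not contain it. So every scenario is dependent, and Theorem 1(b) gives the first claim.

No new pattern appears after $K_0$, so $X$ no longer changes, and $\mathcal S_K$ is the projection of $\mathcal S_{K'}$. For a facet of $\mathcal S_K$, Lemma 2 gives $L^j(Z)=\mathcal C^j$ for all $j\le K$. Both spaces depend on $j$ only through its pattern. Hence Condition 2 holds for all later draws, and Theorem 1 gives the second claim. $\square$

Inequalities that charge few arcs have a smaller threshold. Let $E_0=\{e\mid\alpha_e\le0\}$, and let $W_0$ consist of the corresponding columns of $W$.

**Proposition 4.** *Let $X_0=\{0,1\}^E$, and let all scenarios be nondegenerate. Then Conditions 1 and 2 are necessary whenever $K>r-\operatorname{rank}W_0$.*

*Proof.* Let (FI) be facet-defining for $\mathcal S^{\rm ext}$. Condition 1 holds by Corollary 1. Opening the arcs of $E_0$ preserves feasibility and does not increase the left side of (FI), so it preserves tightness.

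The demands are linearly dependent modulo the column space of $W_0$. Thus $\sum_kc_kd^k=Ww$ for some $c\ne0$ and some $w$ supported on $E_0$. At a tight point $(x,y)$,

$$\sum_kc_ky^k-w\in\mathcal C(\operatorname{supp}(x)\cup E_0)\subseteq L^\ell(Z)\quad\text{for every }\ell.$$

Lemma 2 gives $L^\ell(Z)=\mathcal C^\ell$ for some $\ell$, and regularity gives it for all $\ell$. $\square$

For inequalities on one cut, such as flow cover inequalities, Condition 2 can be dropped. The hypothesis of connected shores below is modeled on that of Raack et al. (2011). Let $\delta(S)$ be the set of arcs with exactly one end in $S$.

**Proposition 5.** *Consider a network with $X_0=\{0,1\}^E$ and nondegenerate scenarios. Let $S$ and $V\setminus S$ induce weakly connected subgraphs, and let $d^k(S)\ne0$. If an inequality $\alpha^Tx+\beta^Ty^k\ge\tau$ supported on $\delta(S)$ is facet-defining for $\mathcal P^{\{k\}}$, then it is facet-defining for $\mathcal S^{\rm ext}$.*

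*Proof.* Here $\mathcal C^\ell=\ker W$ for all $\ell$. Opening all arcs outside the cut preserves tightness, so $L^\ell(Z)$ contains every circulation that avoids the cut. This settles the case $|\delta(S)|=1$. Assume from now on that $|\delta(S)|\ge2$.

Every cut arc $e$ is open in some tight design. Otherwise $x_e$ and $y_e^k$ both vanish on the facet, and Remark 1 makes $y_e^k$ a multiple of $x_e$ on $\mathcal P^{\{k\}}$. This is impossible, because $e$ lies on an undirected cycle, so $y_e^k$ varies over $Y^k(\mathbf 1)$.

Let $\Gamma$ be the graph on $\delta(S)$ that joins two arcs when they are open in a common tight design. We claim that $\Gamma$ is connected. If some cut arc has $\alpha_e\le0$, it can be opened in every tight design, and the claim follows. So let $\alpha_e>0$ on the cut, and suppose that $\delta(S)$ splits into nonempty parts $E_1,E_2$ with no edge of $\Gamma$ between them. Put $\epsilon_e=1$ if $e$ enters $S$ and $\epsilon_e=-1$ if it leaves $S$, and define

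$$g_i=\sum_{e\in E_i}\Big(\alpha_ex_e+\Big(\beta_e-\frac{\tau\epsilon_e}{d^k(S)}\Big)y_e^k\Big),\qquad i=1,2.$$

By flow conservation, $g_1+g_2=\alpha^Tx+\beta^Ty^k-\tau$ on $\mathcal P^{\{k\}}$. At a tight point, one of the two parts is entirely closed, so both $g_1$ and $g_2$ vanish. By Remark 1, $g_1=\lambda(g_1+g_2)$ for some $\lambda$.

Take a tight point with an open arc in $E_1$, and open one arc $e\in E_2$ without changing the flow. Then $g_1=0$ and $g_2=\alpha_e>0$, so $\lambda=0$. Exchanging the two parts gives $\lambda=1$. This contradiction proves the claim.

For each edge $ef$ of $\Gamma$, some tight design contains a cycle that crosses the cut exactly in $e$ and $f$. Since $\Gamma$ is connected, the restrictions of these cycles to the cut span $\{w\in\mathbb R^{\delta(S)}\mid\sum_e\epsilon_ew_e=0\}$. Every circulation is therefore a combination of these cycles plus a circulation that avoids the cut. So Condition 2 holds. $\square$

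## 5. Results for Few Scenarios

We first show that the thresholds in Theorem 1 cannot be lowered. Call an undirected network *uncapacitated* if $u_e^k=v_e^k>\|d^k\|_1$ for all $e$ and $k$. Let $D=\{d\in\mathbb R^V\mid d(V)=0\}$. In an uncapacitated network with demands in $D$, routing along a spanning tree shows that every connected spanning design is feasible and has all its open edges free.

Arrange $n\ge3$ nodes in a ring. Let *side* $j$ consist of two parallel uncapacitated edges from $j$ to $j+1$ (mod $n$). Here $r=n-1$. Let $Z_0$ be the set of designs with exactly $n$ open edges and exactly one empty side. Let $X_0$ consist of the designs that contain a member of $Z_0$.

**Proposition 6.** *In this instance all scenarios are nondegenerate, and $x(E)\ge n$ violates Condition 2. It is facet-defining for $\mathcal S^{\rm ext}$ if and only if $d^1,\dots,d^K\in D$ are linearly independent.*

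*Proof.* All designs in $X_0$ are connected, which gives nondegeneracy. The tight designs are the members of $Z_0$. Each has one doubled side, and this is its only cycle. So $L^\ell(Z)$ has dimension $n$, whereas $\ker W$ has dimension $n+1$. Condition 2 fails, and Theorem 1(a) gives the "only if" part.

Now let the demands be independent, and let $a^Tx+\sum_k(\gamma^k)^Ty^k$ be constant on $F^{\rm ext}$. Varying the flow around a doubled side shows that $\gamma^k$ agrees on parallel edges. The total flow $f_j^k$ on side $j$ satisfies $f_j^k=f_n^k-(d_1^k+\dots+d_j^k)$. Modulo the flow equations, our function is therefore $a^Tx+\sum_kc_kf_n^k$ for some $c$. When side $j$ is empty, it equals

$$a^Tx+(\bar d_1+\dots+\bar d_j),\qquad\text{where }\bar d=\sum_kc_kd^k.$$

For any two edges outside side $j$, there are two tight designs with side $j$ empty that differ by exchanging these edges. Any two edges avoid some side, so all entries of $a$ are equal.

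It follows that all partial sums of $\bar d$ are equal. The last is zero, so $\bar d=0$, and hence $c=0$. Every equation of the face thus follows from the flow equations and $x(E)=n$. The face is proper because $\mathbf 1\in X$, so it is a facet. $\square$

For every $r\ge2$, this facet exists with $r$ independent scenarios and is lost when one more is added. Hence neither "$K>r$" in part (a) nor "$|\mathcal J|>r$" in part (c) can be weakened to "$\ge r$".

Nearly the same is true for directed networks without first-stage constraints. Join two sources $s_1,s_2$ to each of $m\ge8$ customers. Let $v^k=0$, let each capacity exceed the total customer demand of its scenario, and let $X_0=\{0,1\}^E$.

In the base vector $d^0$, five customers demand 2 and the others demand 3. Source $s_1$ supplies $17/2$, and $s_2$ supplies the rest. Then $d^0(S)\neq0$ for all $\emptyset\ne S\subsetneq V$. Call $d\in D$ *admissible* if $d(S)$ has the same sign as $d^0(S)$ for all these sets. The admissible vectors form an open cone in $D$.

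**Proposition 7.** *Scenarios with admissible demands are nondegenerate and have the same feasible designs. The inequality $x(E)\ge m+1$ is valid, its tight designs are spanning trees, and every arc lies in one of them. It is facet-defining for $\mathcal S^{\rm ext}$ if $K\le m-2$ and the $m\times K$ matrix of customer demands has no zero $K\times K$ minor.*

The proof is in the electronic companion. Since $r=m+1$, a facet can violate Condition 2 with $K=r-3$ scenarios. By Theorem 1(a), it is lost when a scenario with demand $2d^1$ is added. So, for such networks with $r\ge9$, the threshold $r+1$ in parts (a) and (c) cannot be lowered below $r-2$.

We close with an exact answer for undirected networks. Let $G=(V,E)$ be a simple 2-connected graph on $n\ge3$ nodes, oriented arbitrarily. For $p:V\to\mathbb R^h$, call $(G,p)$ *parallel rigid* if every solution $q:V\to\mathbb R^h$, $c\in\mathbb R^E$ of

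$$q_t-q_s=c_e(p_t-p_s)\qquad\text{for all }e=(s,t)\in E\tag{6}$$

has all $c_e$ equal. When adjacent nodes have distinct positions, this is the classical notion: every redrawing with parallel edges arises from translation and scaling (Whiteley, 1996).

Let $U\subseteq D$ be the span of the demands. A *Gale dual* of the demands is a map $p:V\to\mathbb R^h$ whose coordinate functions, together with $\mathbf 1$, form a basis of $U^\perp\subseteq\mathbb R^V$. Thus $h=n-1-\dim U$.

**Theorem 2.** *Let $G$ be simple, 2-connected and uncapacitated, let $X_0$ be its set of connected spanning subgraphs, and let $d^1,\dots,d^K\in D$ have Gale dual $p$. Then $x(E)\ge n-1$ is facet-defining for $\mathcal S^{\rm ext}$ if and only if the demands are linearly independent and $(G,p)$ is parallel rigid.*

For a spanning tree $T$, let $R_T:D\to\mathbb R^E$ be the linear map that routes a demand vector along $T$. We use the following lemma, which is proved in the electronic companion.

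**Lemma 3.** *The differences $R_T-R_{T'}$ span the space $\mathcal M$ of all linear maps from $D$ to $\ker W$.*

*Proof of Theorem 2.* The full design remains connected after deleting any one edge, so $\dim X=|E|$. By Proposition 3, $\dim\mathcal S^{\rm ext}=|E|+K\dim\ker W$. The space $\operatorname{dir}(F^{\rm ext})$ lies in

$$H=\{a\in\mathbb R^E\mid a(E)=0\}\times(\ker W)^K,$$

and $\dim H=\dim\mathcal S^{\rm ext}-1$. So the face is a facet exactly when $\operatorname{dir}(F^{\rm ext})=H$.

Let $W_e\in D$ be column $e$ of $W$. For a linear map $M:D\to\mathbb R^E$, put

$$\Phi(M)=\Big(\big((MW_e)_e\big)_{e\in E},\ Md^1,\dots,Md^K\Big).$$

The entry $(R_TW_e)_e$ is 1 if $e\in T$ and 0 otherwise. Thus $F^{\rm ext}=\{\Phi(R_T)\mid T\text{ a spanning tree}\}$. Since $\Phi$ is linear, Lemma 3 gives $\operatorname{dir}(F^{\rm ext})=\Phi(\mathcal M)$. This equals $H$ if and only if both of the following hold.

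1. The map $M\mapsto(Md^1,\dots,Md^K)$ sends $\mathcal M$ onto $(\ker W)^K$.
2. The vectors $((MW_e)_e)_{e\in E}$, for $M\in\mathcal M$ vanishing on $U$, fill $\{a\mid a(E)=0\}$.

Since $\ker W\ne\{0\}$, the first statement says that the demands are linearly independent.

The maps in the second statement are spanned by the maps $d\mapsto(\pi^Td)w$ with $\pi\in U^\perp$ and $w\in\ker W$. Such a map gives the vector with entries $w_e(\pi_t-\pi_s)$, where $e=(s,t)$. A vector $c$ is orthogonal to all of these exactly when, for every $\pi\in U^\perp$,

$$\big(c_e(\pi_t-\pi_s)\big)_{e\in E}\in(\ker W)^\perp=\{W^Tq\mid q\in\mathbb R^V\}.$$

It suffices to let $\pi$ run through the coordinates of $p$. The condition then says that (6) has a solution $q$ for this $c$. So the second statement holds exactly when only constant vectors $c$ occur in (6). $\square$

For $h\ge2$, Whiteley's characterization of parallel rigidity is as follows (Whiteley, 1996; see Özyeşil et al., 2015, Theorem 2.1). Replace each edge of $G$ by $h-1$ copies. Then $(G,p)$ is parallel rigid for generic $p$ if and only if the resulting multigraph has an edge set $B$ with

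$$|B|=hn-h-1,\qquad|B'|\le h|V(B')|-h-1\quad\text{for all }\emptyset\ne B'\subseteq B.\tag{7}$$

Here $V(B')$ is the set of ends of the edges in $B'$. For $h=2$, this says that $G$ contains a spanning Laman graph (Laman, 1970).

**Corollary 5.** *In the setting of Theorem 2, put $h=n-1-K$. For almost all demands in $D^K$, the inequality $x(E)\ge n-1$ is facet-defining if and only if $h\ge2$ and some $B$ satisfies (7). In particular, for $K=n-3$ and almost all demands, it is facet-defining exactly when $G$ contains a spanning Laman graph.*

*Proof.* If $h<0$, the demands are linearly dependent. Otherwise they are independent almost everywhere, and $p$ takes values in $\mathbb R^h$.

An edge of length zero leaves its $c_e$ unrestricted in (6), so it rules out rigidity. This covers $h=0$. If $h=1$ and no edge has length zero, taking $q$ to be the indicator of one node gives a nonconstant $c$.

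Let $h\ge2$. Rigidity of the Gale dual depends only on $U$. Independent demand tuples and affinely spanning maps $p$ both map, by surjective submersions, onto the $K$-dimensional subspaces $U$ of $D$. A property of $U$ therefore holds for almost all demands exactly when it holds for almost all $p$. Now apply Theorem 2 and Whiteley's characterization. $\square$

Almost all demands force the design to be connected, so Corollary 5 also holds with $X_0=\{0,1\}^E$.

## 6. Conclusion and Future Work

The single-node condition of Mildebrath et al. is a special case of a condition on circulations that applies to any fixed constraint matrix. Under (A1) and regularity, this condition decides which facets survive once there are more than $r$ scenarios. Under the same assumptions, every facet of a projection onto more than $r$ scenarios survives. With fewer scenarios a facet can violate the condition, and Theorem 2 shows that its survival can depend on the rigidity of a point configuration.

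Two questions remain open here. For directed networks without first-stage constraints and $|V|\ge10$, our bounds place the worst-case threshold between $|V|-3$ and $|V|$, and we do not know its exact value. Also, the threshold argument takes linear combinations of flows from different scenarios, so it does not cover integer flows or a matrix that varies with the scenario. For those models we have only the general test of Corollary 1.

# Electronic Companion

## 7. Proof of Proposition 2

**Part 1.** For a design $x$, let $Q(x)$ be the box defined by the bounds in (3). A linear map sends the relative interior of a convex set onto the relative interior of its image (Rockafellar, 1970, Theorem 6.6). So every open arc is free when $d^k$ lies in the relative interior of the polytope $WQ(x)$. The relative boundary of this polytope is covered by finitely many affine subspaces of dimension less than $r$. Take the union over all designs.

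**Part 2.** Fix $x\in X$ and a scenario $k$. Suppose that an open arc $(s,t)$ is saturated in every feasible flow. Take one feasible flow, and let $S$ be the set of nodes reachable from $s$ in its residual network. Then $t\notin S$, since otherwise flow could be diverted from $(s,t)$.

All open arcs leaving $S$ are saturated, and all arcs entering $S$ carry zero flow. Hence $d^k(V\setminus S)$ is a nonempty sum of capacities. It is positive, so $V\setminus S$ does not contain the source, and it is also a sum of sink demands. This contradicts the hypothesis.

Thus $b^k(x)=0$. By averaging, some feasible flow $\bar y$ is strictly below capacity on every open arc. Mixing with $\bar y$ shows that an arc is free exactly when it is positive in some nonnegative solution of $Wy=d^k$ supported on the open arcs.

By flow decomposition, such an arc lies on an open directed cycle or on an open directed path from the source to a sink. Conversely, an open directed cycle can be added to $\bar y$. Given an open path to a sink, we can route that sink's demand along it and serve the other sinks along any open paths, which exist because $x$ is feasible. This description of $A^k(x)$ does not depend on $k$. $\square$

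## 8. Proof of Proposition 7

**Feasibility and nondegeneracy.** The capacities are never attained. So a design is feasible exactly when $d(S)\le0$ for every node set $S$ that no open arc enters (Gale, 1957). This depends only on the signs of the values $d(S)$.

Suppose that an open arc $(s,t)$ carries zero in every feasible flow. Let $S$ be the set of nodes reachable from $t$ in the residual network of a feasible flow. Then $s\notin S$, no open arc leaves $S$, and no flow enters $S$. Hence $d(S)=0$, which contradicts admissibility.

**Tight designs.** No proper nonempty node set has zero net demand, so feasible designs are connected. Thus $x(E)\ge m+1$ is valid, and its tight designs are the feasible spanning trees.

In a spanning tree, exactly one customer $j$ is joined to both sources. Let $T$ be the set of other customers joined to $s_1$. By the sign condition, the tree is feasible exactly when

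$$0<\tfrac{17}{2}-d^0(T)<d_j^0.$$

This holds whenever $d^0(T)\in\{7,8\}$.

Fix $j$. Among the other customers, at least four have base demand 2 and at least two have base demand 3. The feasible sets $T$ include all sets whose numbers of customers of these two kinds are $(2,1)$, $(4,0)$ or $(1,2)$. In particular, both arcs into $j$ lie in a tight design.

We claim that the indicator vectors $t$ of the feasible sets $T$ affinely span $\mathbb R^{m-1}$. Consider an affine function that vanishes on them. Exchanging customers within the sets of type $(2,1)$ shows that its coefficients are constant on each kind. The three count vectors above are affinely independent, so the function is zero.

**Equations of the face.** Consider a linear function that is constant on $F^{\rm ext}$. Use the customer equations to eliminate the flows from $s_2$. The function becomes

$$\sum_i(a_ix_{1i}+a_i'x_{2i})+\sum_k\sum_i\gamma_i^ky_{1i}^k,$$

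where the first subscript names the source.

On the tree given by $j$ and $t$, we have $x_{1i}=t_i$, $x_{2i}=1-t_i$ and $y_{1i}^k=d_i^kt_i$ for $i\ne j$. We also have $y_{1j}^k=-d_{s_1}^k-\sum_{i\ne j}d_i^kt_i$. By the claim, the coefficient of each $t_i$ vanishes:

$$a_i-a_i'+\sum_k(\gamma_i^k-\gamma_j^k)d_i^k=0\qquad\text{for all }i\ne j.\tag{8}$$

Subtracting the equations for two customers $j$ and $j'$ gives

$$\sum_k(\gamma_j^k-\gamma_{j'}^k)d_i^k=0\qquad\text{for all customers }i\notin\{j,j'\}.$$

There are $m-2\ge K$ such customers, so the hypothesis on minors gives $\gamma_j^k=\gamma_{j'}^k$ for all $k$.

Using the flow equations at $s_1$, we may now assume that $\gamma=0$. Then (8) gives $a=a'$. On a tree in which customer $j$ is joined to both sources, the function equals $\sum_ia_i+a_j$. Hence all $a_j$ are equal.

Every equation of the face therefore follows from the flow equations and $x(E)=m+1$. The face is proper because the full design has $2m$ arcs, so it is a facet. $\square$

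## 9. Proof of Lemma 3

Since $WR_Td=d$ for every $T$ and $d\in D$, each difference lies in $\mathcal M$. The signed incidence vectors $w_Q$ of the cycles $Q$ span $\ker W$. So it suffices to obtain, for a fixed cycle $Q$, the map $d\mapsto\theta(d)w_Q$ for every linear functional $\theta$ on $D$.

We use an $st$-numbering (Lempel et al., 1967) adapted to $Q$. A 2-connected graph can be built from any of its cycles by repeatedly adding a path that has two distinct old ends and only new interior nodes (Whitney, 1932). List the nodes of $Q$ in their order along $Q$. When a path is added whose end $a$ precedes its end $b$, insert its interior nodes directly after $a$, in their order from $a$ to $b$.

The first and last nodes of the list never change. Every node except the first has an earlier neighbor, and every node except the last has a later neighbor.

Let $S$ be a nonempty proper initial segment of the final list. Both $S$ and $V\setminus S$ induce connected subgraphs, and each meets $Q$ in a path. Hence exactly two edges $e,f$ of $Q$ cross the cut. Extend the two paths to spanning trees $T_1,T_2$ of the two shores, and set

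$$T=T_1\cup T_2\cup\{e\},\qquad T'=T_1\cup T_2\cup\{f\}.$$

The circulation $R_Td-R_{T'}d$ is supported on $T\cup T'$, whose only cycle is $Q$. Its entry on $e$ is $\pm d(S)$, with a sign that does not depend on $d$. Thus $R_T-R_{T'}$ is the map $d\mapsto\pm d(S)w_Q$.

The $n-1$ functionals $d\mapsto d(S)$, one for each such segment, form a basis of the dual of $D$. This proves the lemma. $\square$
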